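# Probabilistic Computational Tree Logic Has a Finitary Deductive System That Is Complete up to an Arbitrarily Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chodil and Kučera proved that PCTL validity is $\Pi^1_1$-hard, which rules out a sound and complete finitary deductive system. We show that the standard principles of probabilistic reasoning are nevertheless complete up to an arbitrarily small error. These principles are linear arithmetic, linearity and positivity of expectation, fixed-point unfolding, and induction. They form a sound finitary system in the extension of PCTL by linear inequalities. The system proves every PCTL formula valid over countable Markov chains, once the thresholds of its until operators are relaxed by an arbitrarily small $\varepsilon>0$. The thresholds $0$ and $1$ and those of the next operator stay unchanged. For every formula, validity and provability therefore coincide outside a null set of values of the relaxed thresholds. The completeness theorem also covers comparisons between probabilities. For these, we show that no sound finitary system is complete up to a *relative* error, however large.

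## 1 Introduction

A completeness theorem certifies that a short list of principles accounts for all truths of a logic. For logics of non-deterministic programs, the list has a familiar form: the laws of a one-step modality, an unfolding axiom for each fixed point, and an induction rule. Systems of this kind are complete for PDL [19] and CTL [9]. Kozen proposed one for the modal $\mu$-calculus [17], and Walukiewicz established its completeness [27].

The logic PCTL [14] plays the role of CTL for Markov chains. Each of the above principles has a probabilistic counterpart in everyday use. One-step expectation is linear and positive. The probability of an until formula satisfies a one-step equation, and it lies below every non-negative supersolution of this equation. However, Chodil and Kučera [6] showed that PCTL validity is $\Pi^1_1$-hard. Neither these principles nor any effective extension of them can prove all valid formulae.

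Their theorem does not say how much is missing. The hard formulae of [6] store counters in probabilities that are constrained with infinite precision, while the thresholds in a specification are seldom meant so literally. In this paper, we prove that the standard principles miss only validities that depend on infinite precision.

**Related work.** Finitary complete systems for *qualitative* probabilistic temporal logics, whose only thresholds are $0$ and $1$, were given by Lehmann and Shelah [21] and by Hart and Sharir [15]. Satisfiability of qualitative PCTL is studied in [4]. Fagin, Halpern, and Megiddo [11] axiomatized linear inequalities between probabilities, and Fagin and Halpern [10] treated nested inequalities, which correspond to one-step constraints. The probabilistic $\mu$-calculus axiomatized in [20] combines one-step constraints with Boolean fixed points. The Riesz modal logic of [12] has real-valued terms and no fixed points. A branching-time probabilistic logic is axiomatized with infinitary rules in [23]. Our axioms are close to those of [11] and of Kozen's probabilistic PDL [18], and we claim no novelty for them. To our knowledge, no completeness theorem for a finitary system, exact or approximate, was known for arbitrarily nested quantitative until operators.

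The negative results are the undecidability of finite satisfiability [5] and the high undecidability of general satisfiability [6]. The proof rules of [8] address a different task, namely showing that a given system satisfies a formula. For a safety fragment of PCTL, a synthesis algorithm that is optimal under a Slater-type assumption is given in [24].

Completeness up to an error goes back to Pavelka [25] and is the standard notion in continuous logic [3]. Our way of relaxing thresholds follows the $\delta$-weakening of Gao, Avigad, and Clarke [13]. The robust PCTL of [28] uses the word "robust" in an unrelated sense.

**Our contribution.** We work in LPCTL, the extension of PCTL by linear inequalities, interpreted over finite or countable Markov chains. A formula is *robustly valid* if, for some $\varepsilon>0$, it stays true when an adversary may misjudge inequalities whose two sides differ by at most $\varepsilon$. Qualitative and one-step inequalities may not be misjudged. We fix a sound system with five groups of axioms and three rules, and prove the following.

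- Every robustly valid LPCTL formula is provable (Theorem 14).
- Every valid PCTL formula becomes provable when its until thresholds in $(0,1)$ are relaxed by an arbitrarily small amount. If these thresholds are treated as independent parameters, the valid but unprovable instances lie in a closed null set (Theorem 15). By [6], the relaxation cannot be omitted.
- Suppose that a comparison of two probabilities may be misjudged only when its sides are within a fixed *factor* of each other. Then no sound effective system proves all LPCTL formulae that withstand such errors (Theorem 16).

The main technical result is Theorem 10. We associate with each maximal consistent set of subformulae the convex set of all probability vectors that the system cannot refute. Theorem 10 says that the eventualities promised by such a vector can be fulfilled, up to a small error, in a finite tree. Its proof compares the provable linear bounds with the bounds attained by finite trees. At a direction where a penalized difference between them is largest, all Lagrange multipliers vanish, and one application of the induction rule gives a contradiction.

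The argument borrows ideas from other areas. Examining a point of maximal penalized difference is the method of comparison principles for viscosity solutions [7]. The tolerance acts on the multipliers as a proportional transaction cost acts on trades [16]. Lemma 9 is a self-generation property in the sense of [1]. The graph of Section 3.1 follows Kozen and Parikh [19], and summable transition probabilities are a standard device for qualitative logics [4].

## 2 Preliminaries

A *Markov chain* is a triple $M=(S,\mathit{Prob},v)$, where $S$ is finite or countable, $\mathit{Prob}$ is a stochastic matrix on $S$, and $v$ assigns a set of atomic propositions to each state. We write $\mathbb P_s$ for the probability measure on the runs initiated in $s$. The $\ell_1$-norm of a vector $w$ is denoted by $\|w\|$.

Besides the separation theorem, we use two facts of convex analysis [26, Sections 13 and 28].

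- **Support functions.** Every sublinear $h:\mathbb R^n\to\mathbb R$ satisfies $h(w)=\max_{x\in Z}w\cdot x$ for a unique non-empty compact convex set $Z$. One such set is contained in another iff its function is pointwise at most that of the other.
- **Lagrange multipliers.** Let $N\subseteq\mathbb R^n$ be convex, and let $f,g_1,\dots,g_k$ be affine. Suppose that all $g_i$ are positive at some point of $N$, and that $f\le a$ at all points of $N$ where all $g_i$ are non-negative. Then there are $\lambda_i\ge0$ such that $f+\sum_i\lambda_ig_i\le a$ on $N$.

### 2.1 The Logics PCTL and LPCTL

**Definition 1 (LPCTL).** Formulae and terms are defined by

$$\varphi ::= a \mid \neg\varphi \mid \varphi\wedge\varphi \mid t\ge 0,\qquad t ::= 1 \mid r\,t \mid t+t \mid [\varphi]\,t \mid \mathsf E\,t \mid P(\varphi\,\mathbf U\,\varphi),$$

where $a$ is an atomic proposition and $r\in\mathbb Q$. A formula $t\ge0$ is a *comparison*.

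In a Markov chain, a term $t$ denotes a bounded function $[\![t]\!]:S\to\mathbb R$. The term $[\varphi]t$ equals $t$ where $\varphi$ holds and $0$ elsewhere. We put $[\![\mathsf Et]\!](s)=\sum_{s'}\mathit{Prob}(s,s')[\![t]\!](s')$. The value of $P(\varphi\mathbf U\psi)$ at $s$ is the probability that a run from $s$ visits a state satisfying $\psi$, with $\varphi$ true at all earlier states. The other constructs have their usual meaning. A formula is *valid* if it holds in all states of all Markov chains.

We write $[\varphi]$ for $[\varphi]1$ and use $\le,<,>,=$ between terms as abbreviations. The term $\max(t,t')$ is $[t\ge t']t+[t<t']t'$. The formula $\mathbf G_{=1}\varphi$ is $P(\mathit{true}\,\mathbf U\neg\varphi)\le0$.

PCTL formulae are built from atomic propositions by $\neg$, $\wedge$, and constraints $P(\Phi)\rhd r$. Here ${\rhd}\in\{\ge,>\}$, the *threshold* $r\in[0,1]$ is rational, and $\Phi$ is $\mathbf X\varphi$, $\varphi\mathbf U\psi$, or $\varphi\mathbf U^k\psi$. Other relations are expressed by Boolean connectives, so an equality contributes two thresholds. We regard PCTL as a fragment of LPCTL by putting

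$$P(\mathbf X\varphi)=\mathsf E[\varphi],\qquad P(\varphi\mathbf U^0\psi)=[\psi],\qquad P(\varphi\mathbf U^{k+1}\psi)=[\psi]+[\varphi\wedge\neg\psi]\,\mathsf E\,P(\varphi\mathbf U^k\psi).$$

There are two exceptions. The trivial constraints ${\ge}\,0$ and ${>}\,1$ are read as *true* and *false*. If ${\rhd}\,r$ is ${>}\,0$ or ${\ge}\,1$, then $P(\varphi\mathbf U^k\psi)\rhd r$ is read as the equivalent formula $\chi_k$, where $\chi_0=\psi$ and $\chi_{j+1}=\psi\vee(\varphi\wedge P(\mathbf X\chi_j)\rhd r)$.

An occurrence of a threshold in a PCTL formula is *soft* if it lies in $(0,1)$ and belongs to $\mathbf U$ or $\mathbf U^k$. The formula $\varphi^\varepsilon$ arises from $\varphi$ by subtracting $\varepsilon$ from each soft threshold under an even number of negations and adding $\varepsilon$ to each other soft threshold. Negations are counted in the PCTL syntax. We only consider rational $\varepsilon$ for which the shifted thresholds stay in $(0,1)$. For $\varepsilon>0$, the formula $\varphi^\varepsilon$ is a weakening of $\varphi$, and $\varphi^{-\varepsilon}$ is a strengthening.

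### 2.2 Robust Validity

A comparison $t\ge0$ is *one-step* if $t$ is a linear combination of $1$ and terms $\mathsf E[\chi]$. The comparisons $P(\varphi\mathbf U\psi)\le0$ and $P(\varphi\mathbf U\psi)\ge1$ are *qualitative*. Comparisons of these two kinds are *exact*.

An *interpretation* of $\varphi$ consists of a Markov chain and a choice, for each comparison occurring in $\varphi$, of the states where it is declared true. All other subformulae and all subterms are then evaluated by the usual clauses. The interpretation *misjudges* $t\ge0$ at $s$ if the declared truth value differs from that of $[\![t]\!](s)\ge0$.

**Definition 2.** An *$\varepsilon$-interpretation* never misjudges an exact comparison, and it misjudges any other comparison $t\ge0$ only at states $s$ with $|[\![t]\!](s)|\le\varepsilon$. A formula is *robustly valid* if, for some $\varepsilon>0$, it holds in all states of all its $\varepsilon$-interpretations.

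### 2.3 The Deductive System

For an until term $u=P(\varphi\mathbf U\psi)$, let $\pi_u$ be the formula $\varphi\wedge\neg\psi$.

**Definition 3.** The axioms are the following, where $u=P(\varphi\mathbf U\psi)$.

- **(A1)** All valid Boolean combinations of propositional variables and rational linear inequalities over the reals, with formulae substituted for the propositional variables and terms for the real variables.
- **(A2)** $\varphi\Rightarrow[\varphi]t=t$ and $\neg\varphi\Rightarrow[\varphi]t=0$.
- **(A3)** $\mathsf E1=1$ and $\mathsf E(rt+t')=r\,\mathsf Et+\mathsf Et'$.
- **(A4)** $\mathsf E[t>0]>0\ \Rightarrow\ \mathsf E([t>0]\,t)>0$.
- **(A5)** $u\ge0$ and $u=[\psi]+[\pi_u]\,\mathsf Eu$.

The rules are modus ponens and the following two.

- **(Mon)** From $t\ge t'$ infer $\mathsf Et\ge\mathsf Et'$.
- **(Ind)** From $t\ge0$ and $t\ge[\psi]+[\pi_u]\,\mathsf Et$ infer $t\ge u$.

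We write $\vdash\varphi$ if $\varphi$ is provable, and call $\varphi$ *consistent* if $\nvdash\neg\varphi$. The set of axioms is decidable. Every axiom is valid, and every rule preserves truth in all states of a given chain. For (Ind), the premises imply by induction on $k$ that $t$ bounds the probability of $\varphi\mathbf U^k\psi$. Hence the system is sound.

We use (A1)–(A3), modus ponens, and (Mon) without further mention. The induction rule is needed only through the next lemma.

**Lemma 4.** *For every until term $u$ we have $\vdash u\le1$. Furthermore, if $\vdash t\le u$ and $\vdash t\le[\pi_u]\mathsf Et$, then $\vdash t\le0$.*

*Proof.* For the first claim, apply (Ind) to the term $1$. For the second, the assumptions and (A5) give $\vdash u-t\ge0$ and $\vdash u-t\ge[\psi]+[\pi_u]\mathsf E(u-t)$. By (Ind), $\vdash u-t\ge u$. ∎

## 3 From Consistent Formulae to Approximate Models

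Completeness follows from the next proposition, whose proof occupies Sections 3–5.

**Proposition 5.** *For every consistent formula $\varphi_0$ and every $\varepsilon>0$, the formula $\varphi_0$ holds in some state of some $\varepsilon$-interpretation.*

We fix a consistent $\varphi_0$. By conjoining a tautology, we may assume that it contains an until term. Let $\Gamma$ consist of all subformulae of $\varphi_0$, including those inside terms, and of the comparisons $u\le0$, $u\le\frac12$, and $u\ge1$ for every until term $u$ in $\varphi_0$.

### 3.1 Representing the states by types

A *type* is a consistent conjunction containing, for each $\chi\in\Gamma$, either $\chi$ or $\neg\chi$. Let $Q$ be the finite set of all types. The types are provably exhaustive and mutually exclusive, and some type contains $\varphi_0$. We write $q\to p$ if $q\wedge\mathsf E[p]>0$ is consistent.

A *typed chain* is a Markov chain with a map $\tau$ from states to types, whose valuation agrees with $\tau$. We declare a comparison of $\Gamma$ true at $s$ iff $\tau(s)$ contains it. In the resulting interpretation, each $\chi\in\Gamma$ holds at $s$ iff $\tau(s)$ contains $\chi$. Our aim is to construct a typed chain in which all types occur and whose interpretation is an $\varepsilon$-interpretation.

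For $q\in Q$, let $\Lambda_q$ be the following linear system in the unknowns $\mu(p)$, $p\in Q$:

- $\mu$ is a probability distribution, and $\mu(p)=0$ unless $q\to p$;
- each one-step comparison of $\Gamma$, with $\mathsf E[\chi]$ replaced by $\sum_{p\ni\chi}\mu(p)$, is true or false as prescribed by $q$.

Let $D_q$ be the rational polytope obtained by making the strict inequalities of $\Lambda_q$ non-strict. For $f:Q\to\mathbb R$, put

$$\mathcal D_q(f)=\max_{\mu\in D_q}\sum_p\mu(p)f(p).$$

By part (a) of the next lemma, $D_q$ is non-empty. The operator $\mathcal D_q$ is monotone and commutes with adding a constant.

**Lemma 6.** *Let $q\in Q$.*

*(a) The system $\Lambda_q$ has a solution $\mu_q$ with support $\{p\mid q\to p\}$. For all $\mu\in D_q$ and $0<\gamma\le1$, the distribution $(1-\gamma)\mu+\gamma\mu_q$ is a solution with the same support.*

*(b) For every $f:Q\to\mathbb Q$, we have $\vdash q\Rightarrow\mathsf E\big(\sum_pf(p)[p]\big)\le\mathcal D_q(f)$.*

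*Proof.* We have $\vdash\sum_p[p]=1$ and $\vdash[\chi]=\sum_{p\ni\chi}[p]$ for $\chi\in\Gamma$. Hence $q$ provably implies that the terms $\mathsf E[p]$ satisfy $\Lambda_q$. This gives (b) by (A1).

If $\Lambda_q$ had no solution, (A1) would refute $q$. Likewise, if $q\to p$, then $\Lambda_q$ has a solution with $\mu(p)>0$. Let $\mu_q$ be the average of these solutions. The rest of (a) is immediate. ∎

### 3.2 The qualitative comparisons

Let $u=P(\varphi\mathbf U\psi)$ occur in $\varphi_0$. With respect to $u$, a type is *good* if it contains $\psi$, *pending* if it contains $\varphi$ and $\neg\psi$, and *bad* otherwise. By (A5), it provably implies $u=1$, $u=\mathsf Eu$, or $u=0$, respectively. A *pending path* is a path $q_0\to\dots\to q_n$, $n\ge0$, where $q_0,\dots,q_{n-1}$ are pending.

**Lemma 7.** *Let $q\in Q$.*

*(a) If $q$ is pending and contains $u\le0$, then all its successors contain $u\le0$. The same holds for $u\ge1$.*

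*(b) If $q$ does not contain $u\le0$, then a pending path leads from $q$ to a good type.*

*(c) If $q$ does not contain $u\ge1$, then a pending path leads from $q$ to a type containing $u\le\frac12$.*

*Proof.* (a) Let $t$ be $u$ or $1-u$, respectively. Then $\vdash t\ge0$ and $\vdash q\Rightarrow\mathsf Et=0$. By (A4), $\vdash q\Rightarrow\mathsf E[t>0]\le0$. If $p$ does not contain the comparison in question, then $\vdash[p]\le[t>0]$. Hence $q\wedge\mathsf E[p]>0$ is inconsistent.

We prove (b) and (c) together. Let $R$ be the set of types from which no pending path of the required kind exists. We identify $R$ with the disjunction of its members. Put $t'=u$ for (b) and $t'=1-u$ for (c), and let $t=[R]t'$.

We have $\vdash0\le t\le u$. In (c), this is because each type in $R$ implies $u>\frac12$. A non-pending type in $R$ is bad in (b) and good in (c), so it implies $t=0$. Types outside $R$ also imply $t=0$. A pending type in $R$ has all successors in $R$, so it implies $\mathsf E[\neg R]=0$. Since $\vdash t'\le t+[\neg R]$, such a type implies $t=t'=\mathsf Et'\le\mathsf Et$.

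Thus $\vdash t\le[\pi_u]\mathsf Et$, and Lemma 4 gives $\vdash t\le0$. So every type in $R$ contains $u\le0$ in (b) and $u\ge1$ in (c). ∎

### 3.3 The remaining comparisons

For the other comparisons, we label each state with a vector of *promised* probabilities. In Section 4.1, we obtain promises that satisfy the one-step equations and the non-strict versions of all constraints. This is not enough, because a promise of $\varphi\mathbf U\psi$ can be passed on forever without being kept.

For CTL, one applies induction to the set of types from which an eventuality cannot be fulfilled. This set is finite and hence definable. Here, the vectors for which fulfilment is possible form a convex set, and we cannot assume that it is a polytope. The construction of [6], for instance, rests on a polygon with infinitely many vertices. Approximating the set by a polytope introduces an error in each step. These errors accumulate over an unbounded number of steps, whereas (Ind) needs an inequality that is preserved exactly.

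In Section 4.2, we avoid defining the whole set. We apply induction to a single extremal linear inequality and its finitely many derivatives.

## 4 Representing Provable Bounds by Convex Sets

### 4.1 Monomials and promises

*Monomials* are the terms generated by $b::=1\mid P(\varphi\mathbf U\psi)\mid[\chi]b\mid\mathsf Eb$. By distributing $[\chi]$ and $\mathsf E$ over linear combinations, every term is rewritten into a linear combination of monomials. The equality of the two is provable and holds in every interpretation. Let $B$ be a finite set that contains $1$ and the monomials arising from the comparisons of $\Gamma$, and is closed under removing a leading $[\chi]$ or $\mathsf E$. We take the least such set.

For $w\in\mathbb Q^B$, we write $w\cdot\mathbf b$ for the term $\sum_{b\in B}w_b\,b$. For each type $q$, let $C_q\subseteq\mathbb Q^B$ contain one vector for each comparison $t\ge0$ of $\Gamma$. It is the coefficient vector of $t$ if $q$ contains the comparison, and that of $-t$ otherwise. Thus $\vdash q\Rightarrow c\cdot\mathbf b\ge0$ for $c\in C_q$. Fix $L\ge1$ such that $\|c\|\le L$ for all these vectors.

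The *derivative* $b/q\in B\cup\{0\}$ is defined as follows:

- $0/q=0$, $\ 1/q=1$, and $(\mathsf Eb)/q=b$;
- $([\chi]b)/q$ is $b/q$ if $q$ contains $\chi$, and $0$ otherwise;
- for an until term $u$, the derivative $u/q$ is $1$, $u$, or $0$ if $q$ is good, pending, or bad, respectively.

Let $T_q$ be the linear map on $\mathbb R^B$ sending the unit vector $e_b$ to $e_{b/q}$, where $e_0=0$. Its transpose satisfies $(T_q^\top y)_b=y_{b/q}$, where $y_0=0$. We have $\|T_qw\|\le\|w\|$. The maps $T_q$ generate a *finite* monoid $\mathcal T$, because each product of them sends unit vectors to unit vectors or to $0$.

**Lemma 8.** *Let $b\in B$ and $q\in Q$.*

*(a) We have $\vdash0\le b\le1$ and $\vdash q\Rightarrow b=\mathsf E(b/q)$. Hence $\vdash q\Rightarrow w\cdot\mathbf b=\mathsf E((T_qw)\cdot\mathbf b)$ for all $w\in\mathbb Q^B$.*

*(b) For a run $s_0,s_1,\dots$ of a typed chain, put $b_0=b$ and $b_{i+1}=b_i/\tau(s_i)$. Then $[\![b]\!](s)=\mathbb P_s(b_i=1\text{ for some }i)$.*

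*Proof.* Both parts follow by induction on $b$. For an until term, (a) is given by (A5) and Lemma 4, and (b) restates the semantics. The other cases of (a) use (A2) and (A3), and the case $\mathsf Eb$ of (b) uses the Markov property. ∎

The best provable bound in a direction $w\in\mathbb Q^B$ is

$$h_q(w)=\inf\{r\in\mathbb Q\mid\ \vdash q\Rightarrow w\cdot\mathbf b\le r\}.$$

Since $q$ is consistent, Lemma 8(a) gives $|h_q(w)|\le\|w\|$. The function $h_q$ is subadditive and positively homogeneous over $\mathbb Q$. It is therefore Lipschitz and extends to a sublinear function on $\mathbb R^B$. Let $Z_q$ be the non-empty compact convex set with support function $h_q$.

Every $x\in Z_q$ satisfies all non-strict linear inequalities provable from $q$. In particular, $x\in[0,1]^B$, the coordinate $x_1$ of the monomial $1$ equals $1$, and $c\cdot x\ge0$ for all $c\in C_q$.

For a family $Y=(Y_p)_{p\in Q}$ of non-empty convex sets, let

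$$\mathit{Mix}_q(Y)=\Big\{\sum_p\mu(p)\,y_p\ \Big|\ \mu\in D_q,\ y_p\in Y_p\Big\}.$$

This set is convex, and it is compact if all $Y_p$ are. We write $h_\bullet(w)$ for the function $p\mapsto h_p(w)$, and use the same notation for other families.

**Lemma 9.** *For all $q\in Q$ and $w\in\mathbb R^B$, we have $h_q(w)\le\mathcal D_q(h_\bullet(T_qw))$. Consequently, $Z_q\subseteq T_q^\top\mathit{Mix}_q(Z)$.*

*Proof.* By continuity, we may assume that $w$ is rational. Choose rationals $f(p)>h_p(T_qw)$. Then $\vdash(T_qw)\cdot\mathbf b\le\sum_pf(p)[p]$. Lemmas 8(a) and 6(b) give $\vdash q\Rightarrow w\cdot\mathbf b\le\mathcal D_q(f)$. Letting $f(p)$ tend to $h_p(T_qw)$ proves the inequality. Its right-hand side is the support function of $T_q^\top\mathit{Mix}_q(Z)$, so the inclusion follows. ∎

### 4.2 Fulfilling the promises

Let $\alpha>0$. An *$\alpha$-block* is a finite tree with all leaves at the same depth, whose nodes carry labels $(q,x)\in Q\times\mathbb R^B$ satisfying the following conditions.

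- At a leaf, $x\in Z_q$.
- At an inner node, $c\cdot x\ge-\alpha$ for all $c\in C_q$. Moreover, for some $\mu\in D_q$, the node has one child $(p,y_p)$ for each $p$ in the support of $\mu$. This child is entered with probability $\mu(p)$, and $x=T_q^\top\sum_p\mu(p)y_p$.

All vectors in a block lie in $[0,1]^B$ and satisfy $x_1=1$.

Let $u\in B$ be an until term. Consider the leaves $(p,y)$ such that all types on the branch to the leaf, including $p$, are pending for $u$. The *$u$-residue* of the block is the sum, over these leaves, of $y_u$ times the probability of the branch. It is the part of the promise for $u$ that the block postpones.

**Theorem 10.** *Let $u\in B$ be an until term and $\alpha,\eta>0$. For all $q\in Q$ and $x\in Z_q$, there is an $\alpha$-block of positive depth with $u$-residue at most $\eta$ and root $(q,x')$, where $\|x-x'\|_\infty\le\eta$.*

*Proof.* We proceed in five steps.

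**Step 1: the bounds attained by blocks.** Put $\pi(q)=1$ if $q$ is pending, and $\pi(q)=0$ otherwise. Let $Y^n_q$ be the set of all $(x,\rho)$ such that some $\alpha$-block of depth $n$ has root $(q,x)$ and residue at most $\rho$. Then

$$
\begin{aligned}
Y^0_q&=\{(x,\rho)\mid x\in Z_q,\ \rho\ge\pi(q)x_u\},\\
Y^{n+1}_q&=\{(T_q^\top y,\rho)\mid (y,\rho')\in\mathit{Mix}_q(Y^n),\ \rho\ge\pi(q)\rho',\ c\cdot T_q^\top y\ge-\alpha\text{ for all }c\in C_q\}.
\end{aligned}
$$

By Lemma 9, a leaf can be expanded by one level. This does not increase the residue, since $x_u=\sum_p\mu(p)(y_p)_u$ at a pending node. Hence $Y_q^0\subseteq Y_q^1$. By induction, the sets $Y^n_q$ are convex and increase with $n$. Their union $Y_q$ is convex, and $\mathit{Mix}_q(Y)=\bigcup_n\mathit{Mix}_q(Y^n)$. Put

$$H_q(w)=\sup\{w\cdot x-\rho\mid(x,\rho)\in Y_q\}.$$

This function is finite and Lipschitz. The inclusion $Y_q^0\subseteq Y_q$ gives

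$$H_q(w)\ge h_q(w-e_u)\ge h_q(w)-1,\qquad\text{and}\qquad H_q\ge h_q\ \text{ if $q$ is not pending}.\tag{1}$$

In Steps 2–4, we show that $h_q\le H_q$ for all $q$.

**Step 2: the multipliers.** Let $q$ be pending and $w\in\mathbb R^B$. We have $w\cdot T_q^\top y-\rho\le H_q(w)$ for all $(y,\rho)\in\mathit{Mix}_q(Y)$ satisfying the constraints $c\cdot T_q^\top y+\alpha\ge0$, $c\in C_q$. By Lemma 9, some point of $\mathit{Mix}_q(Y)$ has $T_q^\top y\in Z_q$, and it satisfies all these constraints strictly. So there are Lagrange multipliers $\lambda_c\ge0$. Taking the supremum of the resulting inequality over $\mathit{Mix}_q(Y)$, we obtain

$$\mathcal D_q(H_\bullet(w'))+\alpha\|\lambda\|\le H_q(w),\qquad\text{where } w'=T_q\Big(w+\sum_{c\in C_q}\lambda_c\,c\Big).\tag{2}$$

Since $c\cdot x\ge0$ on $Z_q$, Lemma 9 also gives

$$h_q(w)\le h_q\Big(w+\sum_{c\in C_q}\lambda_c\,c\Big)\le\mathcal D_q(h_\bullet(w')).\tag{3}$$

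**Step 3: the multipliers vanish where the gap is largest.** Suppose that $h_q(w)>H_q(w)$ for some $q$ and $w$. Put $J_q(w)=H_q(w)+\zeta\|w\|$, where $0<\zeta<\alpha/L$ is so small that

$$\delta=\sup_{q,w}\ \big(h_q(w)-J_q(w)\big)$$

is positive. By (1), the difference is at most $1-\zeta\|w\|$. As it is continuous, the supremum is attained.

Let $(q,w)$ be any pair attaining it. By (1), $q$ is pending. Using (3), the definition of $\delta$, inequality (2), and $\|w'\|\le\|w\|+L\|\lambda\|$, we get

$$J_q(w)+\delta=h_q(w)\le\mathcal D_q(H_\bullet(w'))+\zeta\|w'\|+\delta\le J_q(w)+\delta-(\alpha-\zeta L)\|\lambda\|.$$

Hence $\lambda=0$. Now (2) and $\|T_qw\|\le\|w\|$ imply that every maximizing pair satisfies

$$\mathcal D_q(J_\bullet(T_qw))\le J_q(w).\tag{4}$$

**Step 4: applying induction.** Fix a vector $w^*$ occurring in a maximizing pair. Let $K$ be the set of all $(q,T)\in Q\times\mathcal T$ such that $(q,Tw^*)$ is maximizing. It is non-empty, because $\mathcal T$ contains the identity. Since $Q\times\mathcal T$ is finite, there is $\delta'\in(0,\delta)$ that exceeds $h_q(Tw^*)-J_q(Tw^*)$ for all $(q,T)\notin K$. Put $r(q,T)=J_q(Tw^*)+\delta'$. Then:

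- (i) if $(q,T)\in K$, then $q$ is pending and $\mathcal D_q(r(\bullet,T_qT))\le r(q,T)$, by (4);
- (ii) if $(q,T)\notin K$, then $h_q(Tw^*)<r(q,T)$;
- (iii) for all $(q,T)$, we have $h_q(Tw^*-e_u)<r(q,T)$, by (1);
- (iv) if $(q,T)\in K$, then $h_q(Tw^*)>r(q,T)$.

Condition (i) is a finite system of linear inequalities in $r$ with rational coefficients, because $D_q$ has finitely many vertices and they are rational. The rational solutions of such a system are dense among its real solutions. Conditions (ii)–(iv) are open in $(w^*,r)$. Keeping $K$ fixed, we may therefore perturb $w^*$ and $r$ so that they are rational and (i)–(iv) still hold.

Consider the terms

$$t_T=(Tw^*)\cdot\mathbf b-\sum_pr(p,T)[p],\qquad t=\max\big(0,\ \max_{T\in\mathcal T}t_T\big).$$

By (iii), $\vdash t_T\le u$ for every $T$. Hence $\vdash t\le u$.

Next we show that $\vdash q\Rightarrow t_T\le[\pi_u]\mathsf Et$ for all $q$ and $T$. The right-hand side is provably non-negative, so for $(q,T)\notin K$ this follows from (ii). For $(q,T)\in K$, the type $q$ is pending. By Lemma 8(a), condition (i), and Lemma 6(b), it provably implies

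$$t_T=\mathsf E\big((T_qTw^*)\cdot\mathbf b\big)-r(q,T)\le\mathsf E\,t_{T_qT}\le\mathsf Et.$$

Thus $\vdash t\le[\pi_u]\mathsf Et$, and Lemma 4 yields $\vdash t\le0$. It follows that $h_q(Tw^*)\le r(q,T)$ for all $(q,T)$, which contradicts (iv). Hence $h_q\le H_q$ for all $q$.

**Step 5: separation.** Let $x\in Z_q$. Suppose that $(x,0)$ is outside the closure of $Y_q$. Then there are $w\in\mathbb R^B$ and $a\in\mathbb R$ such that

$$w\cdot x>\sup\{w\cdot x'-a\rho\mid(x',\rho)\in Y_q\}.$$

Since $(x,1)\in Y_q$, we have $a>0$, and we can rescale so that $a=1$. Then $h_q(w)\ge w\cdot x>H_q(w)$, a contradiction.

So $(x,0)$ is in the closure of $Y_q$, which gives the required block. Its depth can be taken positive because $Y^0_q\subseteq Y^1_q$. ∎

## 5 Constructing the Model

We may assume that $\varepsilon<\frac12$. Put $\alpha=\varepsilon/3$, $\eta=\varepsilon/(3L)$, and $\eta_n=2^{-n}\eta$ for $n\ge1$.

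### 5.1 Concatenating the blocks

Let $u_1,u_2,\dots$ be a sequence of until terms of $B$ in which each of them occurs infinitely often. For every type $q$, we build an infinite tree in stages, starting with a single leaf $(q,x)$ where $x\in Z_q$. In stage $n$, each current leaf is replaced by the $\alpha$-block that Theorem 10 provides for its label, the term $u_n$, and the precision $\eta_n$.

Let $M^\circ$ be the disjoint union of these trees, and let $o_q$ be the root of the tree for $q$. Every state $s$ of $M^\circ$ is an inner node of exactly one block. Let $(\tau(s),x(s))$ be its label in that block. This makes $M^\circ$ a typed chain.

**Lemma 11.** *For all states $s$ of $M^\circ$ and all $b\in B$, we have $|[\![b]\!](s)-x(s)_b|\le\eta$.*

*Proof.* Consider a random run $s_0,s_1,\dots$ from $s$ and the sequence $b_i$ of Lemma 8(b). Let $W$ be the event that this sequence reaches $1$. Put $X_i=x(s_i)_{b_i}$ and $V_i=[\![b_i]\!](s_i)$. By Lemma 8(b), $V_i$ is the conditional probability of $W$ given $s_0,\dots,s_i$.

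For $n$ greater than the stage of $s$, let $\theta_n$ be the time at which the run visits the root of a block of stage $n$. These stopping times are bounded and strictly increasing. Within a block, the labels satisfy the martingale equation for $X_i$. Replacing a leaf in stage $n$ changes each coordinate by at most $\eta_n$. Therefore

$$|\mathbb E X_{\theta_n}-x(s)_b|\le\eta\qquad\text{and}\qquad\mathbb EV_{\theta_n}=[\![b]\!](s).$$

It suffices to show that $\mathbb E|X_{\theta_{n+1}}-V_{\theta_{n+1}}|$ tends to $0$ along a subsequence.

Removing all prefixes $[\chi]$ and $\mathsf E$ from $b$ leaves either $1$ or an until term $u$. For $i\ge|B|$, we have $b_i\in\{0,1\}$ in the first case and $b_i\in\{0,1,u\}$ in the second. Whenever $b_{i+1}\in\{0,1\}$, both $X_i$ and $V_i$ are equal to $b_{i+1}$. This settles the first case.

In the second case, consider those $n$ for which $u_n=u$ and $\theta_n\ge|B|$ on all runs. Let $A_n$ be the event $b_{\theta_{n+1}+1}=u$, which is determined at time $\theta_{n+1}$. Outside $A_n$, we have $X_{\theta_{n+1}}=V_{\theta_{n+1}}$. On $A_n$, all types on the branch through the block of stage $n$ are pending. The bound on the residue gives

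$$\mathbb E[X_{\theta_{n+1}};A_n]\le\eta_n+\eta_{n+1}.$$

Finally, $\mathbb E[V_{\theta_{n+1}};A_n]=\mathbb P_s(W\cap A_n)$ tends to $0$, because a run in $W$ belongs to only finitely many $A_n$. ∎

### 5.2 Satisfying the exact comparisons

*Proof of Proposition 5.* We define a typed chain $M$ with states $(s,n)$, where $s$ is a state of $M^\circ$ and $n\ge1$. The type of $(s,n)$ is $\tau(s)$. With probability $1-\eta_n$, the chain chooses a successor $s'$ as $M^\circ$ does and moves to $(s',n+1)$. With probability $\eta_n$, it chooses $p$ according to $\mu_{\tau(s)}$ and moves to $(o_p,n+1)$. All types occur in $M$, so $\varphi_0$ holds in some state. It remains to verify Definition 2.

*All comparisons.* From any state, the probability of ever making a move of the second kind is at most $\eta$. By Lemma 8(b), the value of a monomial at $(s,n)$ differs from its value at $s$ by at most $\eta$. By Lemma 11, it differs from the corresponding coordinate of $x(s)$ by at most $2\eta$. Hence

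$$[\![c\cdot\mathbf b]\!](s,n)\ge-\alpha-2L\eta=-\varepsilon\qquad\text{for all }c\in C_{\tau(s)}.\tag{5}$$

So a comparison $t\ge0$ of $\Gamma$ can be misjudged only where $|[\![t]\!]|\le\varepsilon$.

*One-step comparisons.* By Lemma 6(a), the distribution of the next type at a state of type $q$ solves $\Lambda_q$. So no one-step comparison is misjudged. The same lemma shows that the successors of such a state have exactly the types $p$ with $q\to p$.

*Qualitative comparisons.* Let $u$ be an until term, and let $z$ be a state of type $q$.

If $q$ contains $u\le0$, then by Lemma 7(a) no pending path leads from $q$ to a good type. So $[\![u]\!](z)=0$. If $q$ does not contain $u\le0$, then $[\![u]\!](z)>0$ by Lemma 7(b).

If $q$ does not contain $u\ge1$, then Lemma 7(c) and (5) give a path from $z$ through pending states to a state where $[\![u]\!]\le\frac12+\varepsilon<1$. So $[\![u]\!](z)<1$.

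Finally, let $q$ contain $u\ge1$. By Lemma 7(a), every type reached from $q$ by a pending path contains $u\ge1$. Such a type is not bad, and $[\![u]\!]\ge1-\varepsilon$ at its states by (5). Hence $g=1-[\![u]\!](z)$ is the probability of staying in pending states forever. By the Markov property,

$$g\le\varepsilon\cdot\mathbb P_z(\text{the first $k$ states are pending})$$

for every $k$. In the limit $g\le\varepsilon g$, so $[\![u]\!](z)=1$. ∎

## 6 Relative Errors

An absolute error makes a comparison between two very small probabilities void. For such comparisons, which arise from conditional probabilities [2], a relative error is the natural notion. We show that it behaves quite differently.

A *ratio comparison* has the form $r\,b\ge b'$, where $r>0$ and $b,b'$ are monomials. A *ratio formula* is a formula in which every comparison is exact or a ratio comparison. Let $\kappa\ge1$ be an integer. A *$\kappa$-relative interpretation* never misjudges an exact comparison, and it misjudges a ratio comparison only where each side is at most $\kappa$ times the other. In particular, if $r\,b\ge b'$ is declared true, then $\kappa r[\![b]\!]\ge[\![b']\!]$.

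We store an integer in the logarithm of a ratio of probabilities. Each operation then introduces an additive error, so we first make counter machines tolerate such errors.

### 6.1 Programs with inaccurate guards

A *program* is a finite directed graph with a start node and a node *halt*, together with finitely many registers and their initial integer values. Each node other than *halt* carries one of the following:

- an *assignment* $R:=R'+d$, where $R\ne R'$ and $d\in\{-1,0,1\}$;
- a *guard* $\sigma R\ge0$, where $\sigma\in\{-1,1\}$.

Along a path from the start node, the assignments determine the *value* $v_R$ of each register as usual. Each register also has a *slack* $e_R$, initially $1$. An assignment $R:=R'+d$ sets both $e_R$ and $e_{R'}$ to the old $e_{R'}$ plus $\frac1{100}$. A path is *faithful* if $\sigma v_R\ge0$ at each guard, and *lax* if $\sigma v_R+e_R\ge0$ at each guard. Faithful paths are lax.

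**Lemma 12.** *From a deterministic two-counter Minsky machine $\mathcal M$ with initially zero counters, one can construct a program with eight registers such that the following holds. If $\mathcal M$ halts, then a faithful path reaches halt. If a lax path reaches halt, then $\mathcal M$ halts.*

*Proof.* The registers are $\mathtt I_1,\mathtt D_1,\mathtt I_2,\mathtt D_2,\mathtt A,\mathtt B,\mathtt S,\mathtt T$. We describe four macros and their behaviour on lax paths. Below, $N$ and $N'$ are among the first four registers, and their values $v$ and $v'$ are at least $100$.

*Adding $d$ to $R$* means $\mathtt T:=R+d;\ R:=\mathtt T$. This increases $e_R$ by $\frac1{50}$.

*Repeating a body $N$ times with the index $\mathtt A$* starts with $\mathtt A:=N$. Then it performs any number of rounds, each consisting of the guard $\mathtt A\ge0$, adding $-1$ to $\mathtt A$, and the body. It ends with the guard $-\mathtt A\ge0$. The body does not use $\mathtt A$. Performing $v$ rounds passes these guards faithfully.

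Suppose that $e_{\mathtt A}\le v/4$ after the first assignment. Starting round $k$ requires $\frac{49}{50}(k-1)\le\frac54v$, and leaving after $k$ rounds requires $\frac{51}{50}k\ge\frac34v$. So at most $2v$ rounds are started, and a completed loop has at least $v/2$ rounds.

*Squaring $N$* starts with $\mathtt S:=N$. It then adds $1$ to $\mathtt S$ inside two nested loops, each repeated $N$ times, with the indices $\mathtt A$ and $\mathtt B$. It ends with $N:=\mathtt S$.

Suppose that $e_N\le v/8$ initially. The register $N$ is copied at most $2v+2$ times, so its slack stays below $v/4$ until the last assignment. Hence the number $k$ of additions to $\mathtt S$ lies in $[v^2/4,4v^2]$. The new value $v+k$ lies in $[v^2/4,5v^2]$. The new slack is at most $\frac v4+\frac k{50}+\frac1{100}$, which is less than $\frac1{16}$ of the new value.

*Checking $N\lesssim N'$* starts with $\mathtt B:=N'$. It then adds $-1$ to $\mathtt B$ in a loop repeated $N$ times with the index $\mathtt A$, and ends with the guard $\mathtt B\ge0$. If $v\le v'$, the check can be passed faithfully.

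Suppose that both slacks are at most $\frac1{16}$ of the respective values. Passing the check after $k\ge v/2$ rounds requires $\frac{49}{50}k\le\frac54v'$, and so $v\le3v'$. Afterwards, both slacks are at most $\frac18$ of the values.

We initialize $\mathtt I_j$ to $2^{40}$, $\mathtt D_j$ to $2^{60}$, and the other registers to $0$. A squaring doubles the binary logarithm of a value, up to an additive error of $3$. After $n$ squarings, the logarithm therefore lies in $[37\cdot2^n,43\cdot2^n]$ for $\mathtt I_j$, and in $[57\cdot2^n,63\cdot2^n]$ for $\mathtt D_j$.

Counter $j$ is represented by the number of squarings of $\mathtt I_j$ minus the number of squarings of $\mathtt D_j$. If the counter is zero, then $v_{\mathtt D_j}\ge2^{14}v_{\mathtt I_j}$. If it is positive, then $v_{\mathtt I_j}\ge2^{11}v_{\mathtt D_j}$.

An increment squares $\mathtt I_j$. A decrement, which is performed only on a positive counter, squares $\mathtt D_j$. A zero test branches. The zero branch checks $\mathtt I_j\lesssim\mathtt D_j$, the positive branch checks $\mathtt D_j\lesssim\mathtt I_j$, and each then squares both registers. Between instructions, the slacks of the first four registers are thus at most $\frac1{16}$ of their values. The correct branch can always be taken faithfully, and no lax path passes the check on the wrong branch. ∎

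### 6.2 Encoding the programs

As observed in [6], a formula sees only averages over successors, and individual successors may deviate from them. We handle this by storing each register in two probabilities, which bound its value from opposite sides. A supermartingale argument then selects a path on which all bounds hold together.

**Proposition 13.** *Given $\kappa$ and $\mathcal M$ as above, one can construct a ratio formula $\psi$ with the following properties. If $\mathcal M$ halts, then $\psi$ has a finite model. Otherwise, $\psi$ is false in all states of all $\kappa$-relative interpretations.*

*Proof.* Take the program of Lemma 12 and put $\beta=(\kappa+1)^{100}$. We use a proposition for each node $\ell$, and propositions $a_{R,\sigma}$. Let *run* be the disjunction of all nodes. Let $w_R$ be the disjunction of *halt* and all nodes assigning to $R$. Put

$$m=P(\mathit{run}\,\mathbf U\,\mathit{halt}),\qquad x_{R,\sigma}=P(\neg w_R\,\mathbf U\,a_{R,\sigma}).$$

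These terms contain no comparisons, so they have their true values in every interpretation. We omit the semantic brackets around them.

The formula $\psi$ is the conjunction of the start node, the formula $m>0$, the comparisons $\beta^{\sigma v_R}m\ge x_{R,\sigma}$ for the initial values $v_R$, and $\mathbf G_{=1}\chi$. The formula $\chi$ states the following:

- at most one node proposition holds;
- $\ell\Rightarrow\mathsf E[\ell']\le0$, whenever $\ell\ne\mathit{halt}$ and $(\ell,\ell')$ is not an edge;
- $\ell\Rightarrow\beta^{\sigma d}x_{R',\sigma}\ge\mathsf E\,x_{R,\sigma}$ for both $\sigma$, whenever $\ell$ carries $R:=R'+d$;
- $\ell\Rightarrow x_{R,\sigma}\ge m$, whenever $\ell$ carries the guard $\sigma R\ge0$.

*From a faithful path to a model.* Let $\ell_0,\dots,\ell_n$ be a faithful path ending at its first visit to *halt*. Take states $s_0,\dots,s_n$ labelled by these nodes, with $s_n$ absorbing. Add one absorbing state labelled $a_{R,\sigma}$ for each pair $(R,\sigma)$.

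Whenever $s_i\not\models w_R$ and $s_{i+1}\models w_R$, add for both $\sigma$ an edge from $s_i$ to the state $a_{R,\sigma}$. Its weight is $\beta^{\sigma v_R}$, where $v_R$ is the current value. Let $F_i$ be $1$ plus the total weight of the edges leaving $s_i,\dots,s_{n-1}$. From $s_i$, the chain moves to $s_{i+1}$ with probability $F_{i+1}/F_i$. It follows each added edge with probability equal to its weight divided by $F_i$.

Then $m(s_i)=1/F_i$. The value $x_{R,\sigma}(s_i)$ is $\beta^{\sigma v_R}/F_i$ if $s_i\not\models w_R$, and $0$ otherwise. At an assignment $R:=R'+d$, the value of $\mathsf Ex_{R,\sigma}$ is therefore at most $\beta^{\sigma(v_{R'}+d)}/F_i$. The guard constraints hold because the path is faithful. Hence $s_0\models\psi$.

*From an interpretation to a lax path.* Let $\psi$ hold at $s_0$ in a $\kappa$-relative interpretation, and let $s_0,s_1,\dots$ be a random run. As long as all visited states satisfy $\mathit{run}\wedge\neg\mathit{halt}$, they spell a path of the program. During this time, put

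$$G_i=\sum_{R,\sigma}x_{R,\sigma}(s_i)\,\beta^{-\sigma v_R-e_R},$$

where values and slacks are taken before the node of $s_i$ is executed. Afterwards, put $G_i=0$.

The process $G_i$ is a non-negative supermartingale. Indeed, $\mathsf Ex_{R,\sigma}\le x_{R,\sigma}$ holds at every state not satisfying $w_R$. This covers all summands except those of the two registers of an assignment $R:=R'+d$. For each $\sigma$, the expected sum of their two new summands is at most

$$(\kappa+1)\,x_{R',\sigma}(s_i)\,\beta^{-\sigma v_{R'}-e_{R'}-1/100},$$

which is the old summand of $R'$.

The initial constraints give $G_0\le16\kappa\,m(s_0)/\beta\le m(s_0)/(2\kappa)$. Let $\theta$ be the first time at which $\kappa G_i>m(s_i)$. By optional stopping, the probability that $\theta$ is finite and the run satisfies $\mathit{run}\,\mathbf U\,\mathit{halt}$ is

$$\mathbb E[m(s_\theta);\theta<\infty]\le\kappa\,\mathbb E[G_\theta;\theta<\infty]\le\kappa G_0\le m(s_0)/2.$$

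Since $m(s_0)>0$, some path reaches *halt* through states satisfying *run*, with $\kappa G_i\le m(s_i)$ throughout. At a guard $\sigma R\ge0$ on this path,

$$0<m(s_i)\le\kappa\,x_{R,\sigma}(s_i)\le\beta^{\sigma v_R+e_R}\,\kappa G_i\le\beta^{\sigma v_R+e_R}\,m(s_i).$$

Hence $\sigma v_R+e_R\ge0$. The path is lax, and $\mathcal M$ halts by Lemma 12. ∎

## 7 The Completeness Results

**Theorem 14.** *Every robustly valid LPCTL formula is provable in the system of Definition 3, and every provable formula is valid.*

*Proof.* Soundness was shown in Section 2.3. If $\varphi$ is not provable, then $\neg\varphi$ is consistent. By Proposition 5, for every $\varepsilon>0$ the formula $\varphi$ fails in some state of some $\varepsilon$-interpretation. ∎

For PCTL, the result can be stated without interpretations. If $\varphi$ has $n$ soft thresholds and $\vec r\in(0,1)^n$, we write $\varphi(\vec r)$ for the formula with these thresholds replaced by $\vec r$. Its validity makes sense for real $\vec r$ as well.

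**Theorem 15.** *Let $\varphi$ be a PCTL formula with $n$ soft thresholds.*

*(a) If $\varphi$ is valid, then $\vdash\varphi^\varepsilon$ for every rational $\varepsilon>0$ that keeps the soft thresholds in $(0,1)$.*

*(b) If $n=0$, then $\varphi$ is valid iff it is provable.*

*(c) There is a set $N$ of Lebesgue measure zero, closed in $(0,1)^n$, such that for every rational $\vec r\in(0,1)^n\setminus N$, the formula $\varphi(\vec r)$ is valid iff it is provable.*

*Proof.* (a) Consider an $(\varepsilon/2)$-interpretation of $\varphi^\varepsilon$. We claim the following for every state and every occurrence of a subformula $\chi$ in $\varphi$.

- Under an even number of negations: if $\chi$ is true in the underlying chain, then $\chi^\varepsilon$ holds in the interpretation.
- Under an odd number of negations: if $\chi^{-\varepsilon}$ holds in the interpretation, then $\chi$ is true in the underlying chain.

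The proof is by induction on $\chi$, and the Boolean cases are immediate. Let $\chi$ be $P(\Phi)\rhd r$. The path operators are monotone. So in the first case, the interpreted probability of $\Phi^\varepsilon$ is at least the true probability of $\Phi$. In the second case, the interpreted probability of $\Phi^{-\varepsilon}$ is at most the true one. If $r$ is not soft, the constraint is judged correctly. If $r$ is soft, the shift by $\varepsilon$ exceeds the possible error $\varepsilon/2$. This proves the claim. Hence $\varphi^\varepsilon$ is robustly valid, and Theorem 14 applies.

(b) Here $\varphi^\varepsilon=\varphi$.

(c) By (b), we may assume that $n\ge1$. Let $V\subseteq(0,1)^n$ be the set of all $\vec r$ such that $\varphi(\vec r)$ is valid, and let $N$ be its boundary in $(0,1)^n$. If a rational $\vec r$ is in the interior of $V$, then $\varphi(\vec r)^{-\varepsilon}$ is valid for some small rational $\varepsilon>0$. Applying (a) to this formula shows that $\varphi(\vec r)$ is provable. Outside $V$, the formula is neither valid nor provable.

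After reflecting the coordinates that occur under an odd number of negations, $V$ is downward closed. So its boundary meets each line in direction $(1,\dots,1)$ in at most one point. By Fubini's theorem, $N$ has measure zero. ∎

**Theorem 16.** *Let $\kappa\ge1$ be an integer. No recursively enumerable set of valid LPCTL formulae contains all ratio formulae that hold in all states of all their $\kappa$-relative interpretations.*

*Proof.* By Proposition 13, such a set contains $\neg\psi$ iff $\mathcal M$ does not halt. The set of non-halting two-counter Minsky machines is not recursively enumerable [22]. ∎

## 8 Conclusions

Although PCTL validity is beyond the arithmetical hierarchy, the standard axioms for expectation and least fixed points prove every valid PCTL formula after an arbitrarily small change of its soft thresholds. For comparisons between probabilities, completeness is achievable up to an absolute error and impossible up to a relative one.

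Our argument gives no bound on the length of proofs, and the proofs use linear inequalities even when the conclusion is a PCTL formula. It also concerns validity over countable chains, rather than finite validity. We leave open whether these limitations can be removed, and whether equally simple systems exist for PCTL\* and for Markov decision processes.
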